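\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate,algorithm,geometry,hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{prop}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\Ip}{\mathcal I_p}
\newcommand{\J}{\mathcal J}
\newcommand{\K}{\mathcal K}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title[Sharp bounds for subspace-constrained preconditioning]
{Sharp two-sided bounds for subspace-constrained preconditioning with row weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Subspace-constrained iterative methods keep $k$ equations of a consistent linear system satisfied and iterate on the others. Their speed is governed by the conditioning of a reduced matrix. We determine how good this conditioning can be made, in the worst case over matrices with given singular values, when the remaining rows may be reweighted. For every real matrix and every $k$ below its rank, there are $k$ rows and weights for which the squared condition number of the reduced matrix is at most an explicit ratio, that of the two spectral edges of a free compression. The same $k$ rows serve both ends of the spectrum, and the bound is false without weights. For the scaled condition number, which governs the Kaczmarz variant, we prove the corresponding bound when the number of fixed rows is charged a price instead of being prescribed. For every list of singular values, both bounds are attained in the limit of growing multiplicities. The proof is constructive and rests on a monotone potential with two moving barriers. It also yields a two-sided restricted invertibility theorem with weights.
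\end{abstract}
\maketitle

\let\thefootnote\relax\footnotetext{Key words: linear systems, subspace constraints, row selection, condition number, barrier method, restricted invertibility, free compression}
\let\thefootnote\relax\footnotetext{Mathematics subject classification (2020): 65F08, 65F10, 65F35, 15A42, 60B20}

\section{Introduction}

Consider a consistent linear system
\[
Ax=b,\qquad A\in\R^{m\times n},\quad b\in\R^m,\quad \rank(A)=r\ge1 .
\]
The randomized Kaczmarz method \cite{SV} and its relatives solve it by visiting a few rows at a time, and they slow down when $A$ is ill-conditioned. Lok and Rebrova \cite{LR} proposed to choose a set $\Ip$ of rows and to confine all iterates to the solution set of $A_{\Ip}x=b_{\Ip}$. Sun, Qi, Han and Xie \cite{SQHX} extended this idea to general sketches, to matrices of any rank, and to Krylov-type methods. In all of these methods the iteration sees the reduced matrix $AP$, where $P=I-A_{\Ip}^\dagger A_{\Ip}$, with its rows weighted by the sketching distribution.

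How much can be gained in this way? It is shown in \cite{SQHX} that the singular values of $AP$ interlace those of $A$, so the conditioning never deteriorates. Interlacing does not promise any improvement, however. The ideal choice of $\Ip$ would optimize a condition number of the reduced matrix. This is regarded as intractable in \cite[Section 3.2]{SQHX} and is replaced by the minimization of $\|AP\|_F$, which ignores the small singular values. The difficulty is that a condition number involves both ends of the spectrum, and rows that help at one end may be useless at the other.

In this paper we show that row weights remove this conflict, and we find the best guarantee that can be stated in terms of the singular values $\sigma_1\ge\dots\ge\sigma_r>0$ of $A$. Put $\beta_j=\sigma_j^{-2}$ and, for $0\le t\le r$,
\begin{equation}\label{eq-UL}
U(t)=\inf_{u>\beta_r}\Big\{u-\frac{t}{\sum_j(u-\beta_j)^{-1}}\Big\},\qquad
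L(t)=\sup_{l<\beta_1}\Big\{l+\frac{t}{\sum_j(\beta_j-l)^{-1}}\Big\}.
\end{equation}
The ratio $U(t)/L(t)$ is nonincreasing. It equals $\sigma_1^2/\sigma_r^2$ at $t=0$ and $1$ at $t=r$.

\subsection{Our contributions}
Below, $D$ is a nonnegative diagonal matrix with $\rank(DAP)=\rank(AP)$, and $\sigma_{\min}$ denotes the smallest nonzero singular value.

\begin{itemize}
\item[1.] For every $A$ and every $0\le k<r$, there are a set $\Ip$ of $k$ rows and weights $D$ such that
\[
\frac{\|DAP\|_2^2}{\sigma_{\min}^2(DAP)}\le\frac{U(k+1)}{L(k+1)}
\]
(Theorem \ref{thm-2}). No assumption is made on the shape or the singular vectors of $A$. With $D=I$ the statement is false (Section \ref{sec-weights}).

\item[2.] We prove a bound of the same kind for the scaled condition number $\|DAP\|_F/\sigma_{\min}(DAP)$, the criterion proposed in \cite{SQHX} (Theorem \ref{thm-F}). In this result $|\Ip|$ is not prescribed. Each fixed row is charged an arbitrary given price, and we bound the total.

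\item[3.] Both bounds are optimal for every list of singular values, in the limit where each value is repeated many times (Theorem \ref{thm-sharp}). In particular, fixing a fraction of the rank can remove large outlying singular values from every matrix, whereas in the worst case it cannot remove small ones (Corollary \ref{cor-explicit} and Remark \ref{rem-small}).

\item[4.] The bounds come from a deterministic procedure that fixes rows, reweights rows and moves two barriers (Algorithm \ref{alg}). Its analysis reduces to a quadratic identity for a single row (Lemma \ref{lem-identity}). As a by-product we obtain a two-sided restricted invertibility theorem with weights (Corollary \ref{cor-RI}).
\end{itemize}

Our results concern the conditioning that is attainable. The operation count that we prove for Algorithm \ref{alg} is far larger than the cost of solving one system, and we do not propose it as a practical preprocessing step.

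\subsection{Related work}

\subsubsection{Subspace constraints and low-rank approximation}
The selection rules considered in \cite{LR2,SQHX} come from low-rank approximation. Volume sampling gives the optimal worst-case ratio between $\|AP\|_F$ and the error of the best rank-$k$ approximation \cite{DRVW}. The function $T$ of Section \ref{sec-functions} is known to describe the squared residual of a Gaussian sketch \cite{DLLM}. These results concern only the numerator of the condition number. The different roles of large and small outlying singular values are discussed in \cite[Section 2.4]{Simons}, and \cite{DNRY} gives a Kaczmarz method that exploits the large ones.

\subsubsection{Barriers and interlacing polynomials}
Restricted invertibility goes back to Bourgain and Tzafriri \cite{BT}. Sharp forms of it and of related selection theorems have been obtained with interlacing polynomials \cite{MSS,Rav,XX,CXX}. The closest to our work are those of Ravichandran \cite{Rav}, who bounds one extreme eigenvalue of a principal submatrix by barrier expressions of the form \eqref{eq-UL}, and of Cai, Xu and Xu \cite{CXX}, who bound the spectral norm of the residual in column subset selection. Thus the functions $U$ and $L$ are not new. An interlacing family controls one end of the spectrum, however. Applying it to each end and taking the union of the two sets doubles the number of rows.

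Two-sided bounds that are optimal up to constant factors are known for paving \cite{RS}. Batson, Spielman and Srivastava \cite{BSS} introduced the two barrier potentials that we use, together with the idea that weights can reconcile them. They add one weighted vector at a time, and Youssef \cite{You} used this approach to select well-conditioned columns in terms of the stable rank. In our problem the selected row disappears from the reduced matrix, so its own weight is of no use. We adjust the weights of all the remaining rows instead. To our knowledge, Theorem \ref{thm-2} is the first result that attains the ratio of the two edges \eqref{eq-UL} with a single set, for an arbitrary spectrum.

\subsubsection{Diagonal scaling and free compression}
Optimal sampling probabilities for the Kaczmarz method can be computed by semidefinite programming \cite{DSP}. Forsythe and Straus \cite{FS} related optimal diagonal scaling to the property that the two extreme eigenvectors have entries of equal modulus. The balance condition $E_i^+=E_i^-$ in Section \ref{sec-3} is a smoothed form of this property. The functions $L$ and $U$ describe the extreme points of the support of a free compression \cite{NS,Huang}. We use free probability only for the lower bounds.

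\subsection{Organization}
Section \ref{sec-2} fixes the notation and collects elementary facts. Section \ref{sec-3} presents the selection procedure and the upper bounds, and Section \ref{sec-4} shows that they are optimal. Section \ref{sec-5} contains two examples, and Section \ref{sec-6} lists open questions. The longer proofs are in the appendix.

\section{Notation and preliminaries}\label{sec-2}

\subsection{Notations}
We write $a_i^\top$ for the $i$-th row of $A$, $A_{\J}$ for a row submatrix, and $B[\J]$ for a principal submatrix of a square matrix $B$. The symbols $\preceq$ and $\prec$ refer to the Loewner order. The compression of a symmetric operator $M$ to a subspace with orthogonal projector $\Pi$ is $\Pi M\Pi$, regarded as an operator on that subspace. For $C\ne0$ we set
\[
\kappa_2(C)=\|C\|_2/\sigma_{\min}(C),\qquad \kappa_F(C)=\|C\|_F/\sigma_{\min}(C).
\]
Operation counts refer to exact arithmetic with square roots.

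\subsection{The reduced matrix and its weights}
The projector $P$ depends only on the span of the fixed rows, so we always take these rows to be linearly independent. Then $AP$ has rank $r-|\Ip|$, and its row space is
\[
V=\operatorname{Range}(A^\top)\cap\operatorname{Null}(A_{\Ip}).
\]
For $|\Ip|<r$ define
\[
\K_2(A,\Ip)=\min_D\kappa_2(DAP)^2,\qquad \K_F(A,\Ip)=\min_D\kappa_F(DAP)^2,
\]
where $D$ ranges over the nonnegative diagonal matrices with $\rank(DAP)=r-|\Ip|$. The minima exist, since the matrices $DAP$ of unit Frobenius norm form a compact set on which the $(r-|\Ip|)$-th singular value is continuous. They equal the infima over positive weights. If $|\Ip|=r$, nothing remains to be solved and we put $\K_F=0$.

\begin{remark}\label{rem-rates}
The weights are already part of the framework of \cite{SQHX}. Discard the rows with $Pa_i=0$ and sample the others with probabilities $\pi_i>0$. The convergence factor of the subspace-constrained Kaczmarz method in \cite[Section 3.1]{SQHX} is then $\rho=1-\sigma_{\min}^2(DAP)$, where $D_{ii}^2=\pi_i/\|Pa_i\|_2^2$. Here $\|DAP\|_F=1$, so
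\[
\inf_\pi\rho=1-1/\K_F(A,\Ip).
\]
With a fixed positive diagonal sketch $D$ and no truncation, the Krylov method of \cite[Section 4]{SQHX} is the conjugate gradient normal equation method for the weighted reduced system. Its relative error after $j$ steps is at most $2\big(\frac{\kappa-1}{\kappa+1}\big)^j$, where $\kappa=\kappa_2(DAP)$ \cite{Saad}.
\end{remark}

Suppose that $A$ is square and nonsingular. Let $B=(AA^\top)^{-1}$ and let $\J$ be the complement of $\Ip$. Then $A_{\J}PA_{\J}^\top$ is a Schur complement of $AA^\top$ and equals $B[\J]^{-1}$. The rank condition forces $W=D[\J]^2$ to be positive definite. If $D$ is normalized so that $\sigma_{\min}(DAP)=1$, then
\begin{equation}\label{eq-square}
\kappa_2(DAP)^{-2}\,W\preceq B[\J]\preceq W,\qquad \kappa_F(DAP)^2=\tr\big(W\,B[\J]^{-1}\big).
\end{equation}

\subsection{Three functions of the spectrum}\label{sec-functions}
For $u>\beta_r$ and $l<\beta_1$ let
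\[
\phi(u)=\sum_{j=1}^r\frac1{u-\beta_j},\qquad \psi(l)=\sum_{j=1}^r\frac1{\beta_j-l}.
\]
Negative values of $l$ are allowed, and they are the relevant ones when $A$ has large outliers. Note that $u\phi(u)>r$.

The definitions \eqref{eq-UL} make sense for any real numbers $\beta_1\le\dots\le\beta_r$. If $\bar\beta$ is their mean, then $r/\phi(u)\le u-\bar\beta$ and $r/\psi(l)\le\bar\beta-l$. Hence
\[
\beta_1\le L(t)\le\bar\beta\le U(t)\le\beta_r,\qquad 0\le t\le r .
\]
As an infimum of decreasing affine functions, $U$ is nonincreasing, concave and upper semicontinuous, and therefore continuous on $[0,r]$. Likewise $L$ is nondecreasing and continuous.

As $l$ decreases from $0$ to $-\infty$, the quantity $-l\psi(l)$ increases strictly from $0$ to $r$. For $0\le t<r$ let $l_t\le0$ solve $-l\psi(l)=t$, and put
\[
T(t)=\psi(l_t),\qquad T(r)=0 .
\]
The function $T$ is continuous and decreasing on $[0,r]$, it is smooth on $(0,r)$, and $T(0)=\|A\|_F^2$.

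\begin{lemma}\label{lem-explicit}
\begin{enumerate}[\rm(i)]
\item If $j$ is an integer with $0\le j<t\le r$, then $L(t)\ge(\sqrt t-\sqrt j)^2/\sum_{i>j}\sigma_i^2$.
\item If $\varrho:=\sum_j\beta_j/\beta_r<t\le r$, then
$U(t)\le\beta_r\big(\sqrt{\varrho t}+\sqrt{(r-\varrho)(r-t)}\big)^2/r^2$.
This also holds if some of the $\beta_j$ are zero.
\item If $0<t\le r$, then $U(t)\ge(1-t/r)\beta_r$ and $L(t)\le\beta_{\lceil t\rceil}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $S=\sum_{i>j}\sigma_i^2$. For $j=0$ take $l=0$. Otherwise use $\psi(-y)\le j/y+S$ with $y=(\sqrt{jt}-j)/S$.

(ii) Assume $\beta_r=1$ and put $\alpha=\varrho/r$, $y=t/r$ and $v=u-1+\alpha$. By convexity, $\phi(u)\le\varrho/(u-1)+(r-\varrho)/u$. This gives
\[
u-\frac t{\phi(u)}\le(1-y)v+\frac{y\alpha(1-\alpha)}v+(1-\alpha)(1-y)+\alpha y .
\]
Take $v=\sqrt{y\alpha(1-\alpha)/(1-y)}$, which exceeds $\alpha$ because $y>\alpha$. If $y=1$, let $v\to\infty$.

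(iii) Use $\phi(u)\ge r/u$ and $\psi(l)\ge t/(\beta_{\lceil t\rceil}-l)$.
\end{proof}

\subsection{Rank-one changes}
Reweighting a row and fixing a row have the following effects on a barrier.

\begin{lemma}\label{lem-rankone}
Let $M\succ0$ act on a Euclidean space $V$, let $\alpha M+\alpha'I\succ0$, and put $F=M(\alpha M+\alpha'I)^{-1}$. For $0\ne v\in V$ let $z=M^{-1/2}v$, $\zeta=z^\top Fz$ and $\zeta'=z^\top F^2z$. Then $\zeta-\alpha\zeta'$ has the sign of $\alpha'$, and the following hold.
\begin{enumerate}[\rm(i)]
\item If $M$ is replaced by $M+\tau vv^\top$, then $\alpha M+\alpha'I$ stays positive definite if and only if $1+\tau\alpha\zeta>0$. In that case $\tr F$ changes by $\tau(\zeta-\alpha\zeta')/(1+\tau\alpha\zeta)$.
\item If $M$ is replaced by its compression to $v^\perp$, then $\alpha M+\alpha'I$ stays positive definite and $\tr F$ decreases by $\zeta'/\zeta$.
\end{enumerate}
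\end{lemma}

\begin{proof}
For $\alpha=0$ we have $F=M/\alpha'$ and the claims are immediate. Otherwise let $Q=(\alpha M+\alpha'I)^{-1}$. Since $\alpha'Q=I-\alpha F$,
\[
v^\top Qv=\zeta,\qquad \alpha'v^\top Q^2v=\zeta-\alpha\zeta',\qquad \tr F=(\dim V-\alpha'\tr Q)/\alpha .
\]
In (i), the Sherman--Morrison formula replaces $Q$ by $Q-\tau\alpha Qvv^\top Q/(1+\tau\alpha\zeta)$. In (ii), the dimension drops by one and the new inverse, extended by zero, is $Q-Qvv^\top Q/\zeta$. Taking traces gives both formulas.
\end{proof}

\section{Two-sided selection of the constraint rows}\label{sec-3}

Fix $u>\beta_r$ and $l<\beta_1$, and abbreviate $\phi=\phi(u)$ and $\psi=\psi(l)$. Given two more parameters $\theta$ and $c$, define the following affine functions of a time $t$:
\begin{equation}\label{eq-pqfg}
p=\phi u-t,\qquad q=\psi l+t,\qquad f=\theta p-c,\qquad g=c-(1-\theta)q .
\end{equation}
The sum $N=p+q$ does not depend on $t$. It is positive, because $\phi u>r$ and $\psi l>-r$.

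\begin{assumption}\label{ass}
We have $0<\theta\le1$ and $c>0$, and the final time $t_*>0$ satisfies $f(t_*)>0$ and $g(t_*)>0$.
\end{assumption}

Under this assumption $f$, $g$ and $p$ are positive and nonincreasing on $[0,t_*]$.

A \emph{state} consists of a set $\Ip$ of independent rows and weights $w_1,\dots,w_m\ge0$. Its Gram operator is
\[
M=\sum_{i=1}^mw_i(Pa_i)(Pa_i)^\top,\qquad\text{acting on }V .
\]
The state is \emph{admissible at time $t$} if $pM\succ\phi I$ and $qM\prec\psi I$. In that case $M\succ0$, so $D=\diag(\sqrt{w_i})$ satisfies the rank condition. If moreover $q>0$ and $V\ne\{0\}$, then
\begin{equation}\label{eq-adm}
\kappa_2(DAP)^2\le\frac{\psi/q}{\phi/p}=\frac{u-t/\phi}{l+t/\psi}.
\end{equation}
Our aim is therefore to remain admissible for a long time while fixing few rows. For an admissible state we define
\[
X=M(pM-\phi I)^{-1},\qquad Y=M(\psi I-qM)^{-1},\qquad \Psi=f\tr X+g\tr Y+|\Ip| .
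\]
The potential $\Psi$ charges one unit for each fixed row. The initial state $\Ip=\emptyset$, $w_i=1$ is admissible at time $0$ and has $\tr X=\tr Y=1$. Its potential is
\[
\Psi_0=f(0)+g(0).
\]

Call row $i$ \emph{active} if $w_i>0$ and $Pa_i\ne0$. For such a row let $z_i=\sqrt{w_i}\,M^{-1/2}Pa_i$, so that $\sum_iz_iz_i^\top=I$ on $V$. Put
\[
\xi_i=z_i^\top Xz_i,\qquad \xi_i'=z_i^\top X^2z_i,\qquad \eta_i=z_i^\top Yz_i,\qquad \eta_i'=z_i^\top Y^2z_i .
\]
Since $pX\succ I$ and $qY\succ-I$, we have
\begin{equation}\label{eq-pos}
p\xi_i+q\eta_i>0,
\end{equation}
even when $q$ is negative. There are three ways to change $\Psi$.

\emph{Fixing row $i$} compresses $M$ to $(Pa_i)^\perp$. By Lemma \ref{lem-rankone}(ii), the state stays admissible and $\Psi$ decreases by
\[
C_i=f\xi_i'/\xi_i+g\eta_i'/\eta_i-1 .
\]

\emph{Multiplying $w_i$ by $1+\tau$}, where $\tau\ge-1$, is covered by Lemma \ref{lem-rankone}(i). It changes $\Psi$ by
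\[
\Delta_i(\tau)=-\frac{\tau E_i^+}{1+\tau p\xi_i}+\frac{\tau E_i^-}{1-\tau q\eta_i},\qquad
E_i^+=f(p\xi_i'-\xi_i),\quad E_i^-=g(q\eta_i'+\eta_i).
\]
Here $E_i^\pm>0$, and the new state is admissible exactly when both denominators are positive.

\emph{Advancing the time} lowers $X^{-1}=pI-\phi M^{-1}$ and $Y^{-1}=\psi M^{-1}-qI$ at unit speed. Hence $\partial_tX=X^2$, $\partial_tY=Y^2$, and
\begin{equation}\label{eq-R}
\partial_t\Psi=\sum_{i\text{ active}}R_i,\qquad R_i=f\xi_i'+g\eta_i'-\theta\xi_i-(1-\theta)\eta_i .
\end{equation}

Algorithm \ref{alg} advances the time only when no single row offers a worthwhile decrease of $\Psi$. It uses the quantities
\[
\Gamma_i=\frac{\big(\sqrt{E_i^+}-\sqrt{E_i^-}\big)^2}{p\xi_i+q\eta_i},\qquad
\tau_i=\frac{\sqrt{E_i^+}-\sqrt{E_i^-}}{p\xi_i\sqrt{E_i^-}+q\eta_i\sqrt{E_i^+}},
\]
and the constant
\[
K=\max\Big\{2,\ p(0),\ N,\ \frac1c,\ \Psi_0+1,\ \frac{\Psi_0+1}{f(t_*)},\ \frac{\Psi_0+1}{g(t_*)}\Big\}.
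\]

\begin{algorithm}[htpb]
\caption{Two-sided selection of constraint rows and weights}\label{alg}
\textbf{Input:} $A$, parameters $u,l,\theta,c,t_*$ satisfying Assumption \ref{ass}, and $\delta\in(0,1]$.
\begin{enumerate}
\item[1:] Set $\Ip=\emptyset$, all $w_i=1$, $t=0$, $\varepsilon=\delta/(2K^5)$ and $h=t_*/\lceil4K^4t_*/\delta\rceil$.
\item[2:] If an active row has $C_i\ge0$, add $i$ to $\Ip$ and repeat Step 2.
\item[3:] If an active row has $p\xi_i<1$ and $\Delta_i(-1)\le0$, set $w_i=0$ and go to Step 2.
\item[4:] If an active row has $\Gamma_i>\varepsilon$, multiply $w_i$ by $1+\tau_i$ and go to Step 2.
\item[5:] Increase $t$ by $h$. If $t<t_*$, go to Step 2.
\end{enumerate}
\textbf{Output:} $\Ip$ and $D=\diag(\sqrt{w_i})$.
\end{algorithm}

\subsection{Analysis of the potential}
The multipliers in \eqref{eq-pqfg} are chosen so that the three effects above are linked by an identity.

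\begin{lemma}\label{lem-identity}
Every active row of an admissible state satisfies
\begin{equation}\label{eq-identity}
(p\xi_i+q\eta_i)R_i=N\xi_i\eta_iC_i+(\xi_i-\eta_i)(E_i^+-E_i^-)-c(\xi_i-\eta_i)^2 .
\end{equation}
\end{lemma}

\begin{proof}
We drop the index $i$. On the right, the coefficient of $f\xi'$ is $N\eta+p(\xi-\eta)$, and that of $g\eta'$ is $N\xi-q(\xi-\eta)$. Both equal $p\xi+q\eta$, as on the left. It remains to check that
\[
(p\xi+q\eta)\big(\theta\xi+(1-\theta)\eta\big)=N\xi\eta+(\xi-\eta)(f\xi+g\eta)+c(\xi-\eta)^2 .
\]
The coefficients of $\xi^2$ and $\eta^2$ agree because $\theta p=f+c$ and $(1-\theta)q=c-g$. The coefficient of $\xi\eta$ on the right is $N-(f+c)-(c-g)=(1-\theta)p+\theta q$, as on the left.
\end{proof}

Suppose that the weights are stationary, so that $E_i^+=E_i^-$, and that no row is worth fixing, so that $C_i\le0$. Then \eqref{eq-pos} and \eqref{eq-identity} give $R_i\le0$ for every row. Both barriers can then move inward without raising $\Psi$ to first order. The next two statements make this quantitative.

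\begin{lemma}\label{lem-row}
Let $i$ be an active row of an admissible state that meets neither the condition of Step 2 nor that of Step 3. Then $\tau_i$ is well defined and $\tau_i>-1$. Multiplying $w_i$ by $1+\tau_i$ preserves admissibility and lowers $\Psi$ by $\Gamma_i$. Moreover,
\[
R_i\le\frac{E_i^++E_i^-}{2c}\,\Gamma_i .
\]
\end{lemma}

\begin{prop}\label{prop-main}
Under Assumption \ref{ass}, Algorithm \ref{alg} stops after $O\big((m+K^6/\delta)mn^2\big)$ operations. Its final state is admissible at time $t_*$ and satisfies $\Psi\le\Psi_0+\delta$.
\end{prop}

\subsection{Bounds for the two condition numbers}
Choosing $\theta$ and $c$ so that $f$ and $g$ vanish at the same time gives our main result.

\begin{theorem}\label{thm-2}
Let $A\in\R^{m\times n}$ have rank $r$, and let $0\le k<r$ be an integer.
\begin{enumerate}[\rm(i)]
\item There is a set $\Ip$ of $k$ linearly independent rows such that
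\[
\K_2(A,\Ip)\le\frac{U(k+1)}{L(k+1)} .
\]
\item Let $k\ge1$, and let $u>\beta_r$ and $l<\beta_1$ be given with $l+k/\psi(l)>0$. Put $N=u\phi(u)+l\psi(l)$. Then $k$ independent rows and weights $D$ satisfying the rank condition and
\[
\kappa_2(DAP)^2\le\frac{u-k/\phi(u)}{l+k/\psi(l)}
\]
can be computed deterministically in $O\big((m+r^6N^6)mn^2\big)$ operations.
\end{enumerate}
\end{theorem}

\begin{remark}
Let $0<\epsilon\le1$. If $u\ge(1+\epsilon)\beta_r$ and $l\le\beta_1/(1+\epsilon)$, then $N\le3r/\epsilon$. The cost in {\rm(ii)} is then polynomial in $m$, $n$ and $1/\epsilon$, whatever the condition number of $A$. This restriction loses at most a factor $(1+\epsilon)^2$ against $U(k)/L(k)$. Indeed, $u-k/\phi=u(1-k/(u\phi))$ with $u\phi(u)$ decreasing, and $l+k/\psi=l(1+k/(l\psi))$ with $l\psi(l)$ increasing for $l>0$.
\end{remark}

A second choice of $\theta$ and $c$ leaves a multiple of $\tr M$ in the final potential. By Remark \ref{rem-rates}, $\K_F$ bounds the number of optimally sampled Kaczmarz steps needed to reduce the mean square error by a factor $e$. The next theorem balances this number against a price $\omega$ for each fixed row.

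\begin{theorem}\label{thm-F}
Let $A\in\R^{m\times n}$ have rank $r\ge1$, and let $\omega>0$. There is a set $\Ip$ of linearly independent rows such that
\[
\omega|\Ip|+\K_F(A,\Ip)\le\min_{0\le t\le r}\big\{\omega t+T(t)U(t)\big\}.
\]
\end{theorem}

Theorem \ref{thm-2} and Lemma \ref{lem-explicit} give a closed formula in which the gains at the two ends multiply.

\begin{corollary}\label{cor-explicit}
Let $0\le j\le k<r$ be integers, and put $t=k+1$ and $\varrho=\sum_i\sigma_r^2/\sigma_i^2$. There is a set $\Ip$ of $k$ rows with
\[
\K_2(A,\Ip)\le\frac{\sum_{i>j}\sigma_i^2}{\sigma_r^2\,(\sqrt t-\sqrt j)^2}\times
\begin{cases}
\big(\sqrt{\varrho t}+\sqrt{(r-\varrho)(r-t)}\big)^2/r^2,& t>\varrho,\\
1,& t\le\varrho .
\end{cases}
\]
\end{corollary}

Through \eqref{eq-square}, Theorem \ref{thm-2} is also a statement about principal submatrices.

\begin{corollary}\label{cor-RI}
Let $B\in\R^{r\times r}$ be positive semidefinite with positive diagonal, and define $U$ and $L$ from its eigenvalues. If $0\le k<r$ and $L(k+1)>0$, then there are a set $\J$ of size $r-k$ and a positive diagonal matrix $W$ with
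\[
W\preceq B[\J]\preceq\frac{U(k+1)}{L(k+1)}\,W .
\]
In particular, let $v_1,\dots,v_r\in\R^d$ be nonzero with $\sum_iv_iv_i^\top=I$, and let $2\le j\le\min\{d,r-d\}$. Then some $j$ of these vectors are independent and can be rescaled to form a matrix with
\[
\kappa_2\le\frac{1+y}{1-y},\qquad y=\sqrt{\frac{(j-1)(r-d)}{d\,(r-j+1)}} .
\]
\end{corollary}

\section{Optimality of the bounds}\label{sec-4}

Fix $\sigma_1\ge\dots\ge\sigma_r>0$ and the associated functions $U$, $L$ and $T$. Let $\mathcal A_d$ be the set of real matrices, of any shape, whose nonzero singular values are these numbers, each repeated $d$ times. For a matrix in $\mathcal A_d$, the three functions take the values $U(t)$, $L(t)$ and $d\,T(t)$ at the point $td$.

\begin{theorem}\label{thm-sharp}
For every $t\in(0,r)$ and every $\omega>0$,
\begin{align*}
\lim_{d\to\infty}\ \sup_{A\in\mathcal A_d}\ \min_{|\Ip|=\lfloor td\rfloor}\K_2(A,\Ip)&=\frac{U(t)}{L(t)},\\
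\lim_{d\to\infty}\ \frac1d\sup_{A\in\mathcal A_d}\ \min_{\Ip}\big\{\omega|\Ip|+\K_F(A,\Ip)\big\}&=\min_{0\le s\le r}\big\{\omega s+T(s)U(s)\big\}.
\end{align*}
Both limits are attained almost surely by square matrices with Haar distributed singular vectors.
\end{theorem}

Thus, once weights are allowed, matrices with random singular vectors are asymptotically the hardest ones to precondition by fixing rows.

\begin{remark}\label{rem-small}
By Lemma \ref{lem-explicit}{\rm(iii)}, the first limit is at least $(1-t/r)\,\sigma_{\lceil t\rceil}^2/\sigma_r^2$. So in the worst case the factor $\sigma_r^{-2}$ survives every choice of rows and weights, however small the proportion of small singular values is. In contrast, the $j$ largest singular values do not appear in the first factor in Corollary \ref{cor-explicit}, and the second factor is at most $1$.
\end{remark}

\section{Examples}\label{sec-5}

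\subsection{The weights cannot be omitted}\label{sec-weights}
Let $k=1$ and $A=B^{-1/2}$, where
\[
B=\begin{pmatrix}1&0\\0&10^4\end{pmatrix}\otimes\begin{pmatrix}1&10^{-3}\\10^{-3}&1\end{pmatrix}.
\]
The $\beta_j$ are $0.999$, $1.001$, $9990$ and $10010$. Fixing a row deletes one index of $B$ and so affects only one of its two diagonal blocks. Hence $\kappa_2(AP)^2$ equals $10010$ or $10^4/0.999>10010$. On the other hand, $u=10100$ gives $U(2)<10002$, and $l=0$ gives $L(2)>0.99989$. Therefore $U(2)/L(2)<10004$, and Theorem \ref{thm-2}(i) fails if $D=I$ is imposed.

\subsection{Three clusters}
The first synthetic test matrices in \cite{SQHX} have three equally large clusters of singular values, centered at $950$, $350$ and $100$. Replace each cluster by its center and fix half of the rank, so that $r=3$ and $t=3/2$ in Theorem \ref{thm-sharp}. In units of $\beta_3$, the extrema in \eqref{eq-UL} occur near $u=1.13$ and $l=-0.011$. They give $U\approx0.973$ and $L\approx0.0153$. The best condition number that can be guaranteed is thus about $8.0$, against $9.5$ for $A$. The product $T(t)U(t)$ falls much further, from $103.5$ at $t=0$ to about $16.1$. For this spectrum the constraints help the Kaczmarz bound far more than the conjugate gradient bound of Remark \ref{rem-rates}.

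\section{Concluding remarks}\label{sec-6}

We have bounded the conditioning that can be reached by fixing rows and reweighting the others, for every real matrix, and shown that the bounds are asymptotically optimal for every spectrum. The spectral condition number was treated for a prescribed number of fixed rows, and the scaled condition number for a prescribed price per row.

Three questions remain open. The first is whether the bound $T(t)U(t)$ on $\K_F$ can be reached with a prescribed number of rows. The second is whether a randomized procedure can approach our bounds at a cost comparable to a few passes over $A$. The third is to find the exact worst case without weights.

\section{Appendix. Proof of the main results}

\subsection{Proof of Lemma \ref{lem-row} and Proposition \ref{prop-main}}

\begin{proof}[Proof of Lemma \ref{lem-row}]
We drop the index $i$. The values $\tau\ge-1$ that preserve admissibility form an interval with $0$ in its interior, and $\Delta(0)=0$. We first show that $\Delta$ has a positive limit, possibly infinite, at both ends of this interval.

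For $\tau<0$, \eqref{eq-pos} gives $1-\tau q\eta>1+\tau p\xi$. If $p\xi<1$, the left end is $-1$, and $\Delta(-1)>0$ because Step 3 does not apply. If $p\xi\ge1$, the left end is $-1/(p\xi)$. There the first term of $\Delta$ tends to $+\infty$ and the second stays bounded.

If $q>0$, the right end is $1/(q\eta)$, and if $q=0$ it is $+\infty$. In both cases $\Delta\to+\infty$. If $q<0$, the right end is $+\infty$. By \eqref{eq-pqfg} we have $f/p-g/q=1-cN/(pq)$, and so
\[
\lim_{\tau\to\infty}\Delta(\tau)=-\frac{E^+}{p\xi}-\frac{E^-}{q\eta}
=-C-1+\frac fp-\frac gq=-C-\frac{cN}{pq}>0 .
\]
Here we used $C<0$, which holds because Step 2 does not apply.

Hence $\Delta$ attains its minimum at an interior point $\tau$. The equation $\Delta'(\tau)=0$ says that
\[
\gamma:=\frac{\sqrt{E^+}}{1+\tau p\xi}=\frac{\sqrt{E^-}}{1-\tau q\eta}>0 .
\]
It follows that
\[
\sqrt{E^+}-\sqrt{E^-}=\gamma\tau(p\xi+q\eta),\qquad p\xi\sqrt{E^-}+q\eta\sqrt{E^+}=\gamma(p\xi+q\eta)>0 .
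\]
Thus $\tau=\tau_i$ and $\Delta(\tau)=-\gamma\tau(\sqrt{E^+}-\sqrt{E^-})=-\Gamma$.

Finally, use $C<0$ in \eqref{eq-identity} and maximize the remaining quadratic over $\xi-\eta$. This gives
\[
R\le\frac{(E^+-E^-)^2}{4c\,(p\xi+q\eta)}=\frac{(\sqrt{E^+}+\sqrt{E^-})^2}{4c}\,\Gamma\le\frac{E^++E^-}{2c}\,\Gamma .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-main}]
We show by induction that the current state is admissible at the current time $t$ and that
\begin{equation}\label{eq-inv}
\Psi\le\Psi_0+\delta t/t_* .
\end{equation}
This holds at the start. Steps 2 and 3 preserve admissibility and do not increase $\Psi$. Step 2 also keeps the fixed rows independent, since $Pa_i\ne0$. Step 4 is reached only when Lemma \ref{lem-row} applies to every active row. When it changes a weight, it therefore preserves admissibility and lowers $\Psi$ by more than $\varepsilon$.

Consider Step 5. By \eqref{eq-inv} and the definition of $K$,
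\[
f\tr X+g\tr Y\le K,\qquad \tr X\le K,\qquad \tr Y\le K .
\]
Also $p\le K$, $q<N\le K$ and $t_*<p(0)\le K$. Therefore
\[
\sum_i(E_i^++E_i^-)=f(p\tr X^2-\tr X)+g(q\tr Y^2+\tr Y)\le K^3+K\le2K^3 .
\]
Every active row has $\Gamma_i\le\varepsilon$, so Lemma \ref{lem-row} gives $\sum_iR_i\le K^4\varepsilon$.

Since $hK\le1/2$, the operators $X^{-1}-hI$ and $Y^{-1}-hI$ are positive definite. The state is thus admissible at time $t+h$. The new operator $X_+=X(I-hX)^{-1}$ satisfies
\[
X\preceq X_+\preceq X+hX^2+2h^2K^2X,
\]
and the same holds for $Y_+$. The new multipliers are $f-\theta h$ and $g-(1-\theta)h$. By \eqref{eq-R}, the potential increases by at most
\[
h\sum_iR_i+2h^2K^2(f\tr X+g\tr Y)\le h\,(K^4\varepsilon+2hK^3)\le\frac{h\delta}K\le\frac{h\delta}{t_*} .
\]
This proves \eqref{eq-inv}.

Steps 2 and 3 make a row inactive forever, so together they change the state at most $m$ times. Since $\Psi\ge0$ and its total increase is at most $\delta$, Step 4 changes a weight at most $(\Psi_0+\delta)/\varepsilon\le2K^6/\delta$ times. Step 5 is executed at most $4K^5/\delta+1$ times. After each change, a basis of $V$, the operator $M$ and all row quantities can be recomputed in $O(mn^2)$ operations. No matrix square root is needed, since $z_i^\top Fz_i=w_i(Pa_i)^\top M^{-1}F(Pa_i)$ for every function $F$ of $M$.
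\end{proof}

\subsection{Proof of Theorem \ref{thm-2}}

\begin{proof}
Let $0<\delta\le1/3$, $s=k+1-2\delta$ and $t_*=s-\delta$. Suppose that $t_*>0$ and $q(t_*)>0$. Then $q(s)>\delta$ and $p(s)>r-s\ge2\delta$. Choose
\[
\theta=\frac{q(s)}N,\qquad c=\frac{p(s)q(s)}N .
\]
Since $1-\theta=p(s)/N$, we obtain
\[
f(t)=\theta(s-t),\qquad g(t)=(1-\theta)(s-t),\qquad \Psi_0=s .
\]
Assumption \ref{ass} holds. Proposition \ref{prop-main} gives a state that is admissible at time $t_*$ and has
\[
|\Ip|\le\Psi\le s+\delta<k+1 .
\]
If $|\Ip|<k$, we fix further independent rows until $|\Ip|=k$. This compresses $M$ and so preserves admissibility. By \eqref{eq-adm},
\begin{equation}\label{eq-final}
\kappa_2(DAP)^2\le\frac{u-t_*/\phi}{l+t_*/\psi},\qquad t_*=k+1-3\delta .
\end{equation}

For (i), take any $u>\beta_r$ and any $l<\beta_1$ with $l+(k+1)/\psi(l)>0$. The conditions above hold for all small $\delta$. Letting $\delta\to0$ in \eqref{eq-final} gives
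\[
\min_{|\Ip|=k}\K_2(A,\Ip)\le\frac{u-(k+1)/\phi(u)}{l+(k+1)/\psi(l)} .
\]
Since $L(k+1)\ge\beta_1>0$, optimizing over $u$ and $l$ proves (i).

For (ii), take $\delta=1/3$, so that $t_*=k$. Then $N>1$, $\min\{\theta,1-\theta\}\ge1/(3N)$, $c\ge1/6$, $p(0)\le N+r$ and $\Psi_0+1\le2r$. Hence $K\le18rN$, and the operation count follows from Proposition \ref{prop-main}.
\end{proof}

\subsection{Proof of Theorem \ref{thm-F} and Corollary \ref{cor-RI}}

\begin{proof}[Proof of Theorem \ref{thm-F}]
Fix $u>\beta_r$ and let $H(t)=\omega t+T(t)(u-t/\phi)$. Since $T$ and $U$ are continuous, it suffices to prove
\begin{equation}\label{eq-H}
\min_{\Ip}\big\{\omega|\Ip|+\K_F(A,\Ip)\big\}\le H(s)\qquad\text{for all }s\in(0,r).
\end{equation}
We have $H'(t)=\omega-T(t)/\phi+T'(t)(u-t/\phi)$, which is negative as long as $T(t)>\omega\phi$. Since $T$ decreases to $0$, we may increase $s$ and assume that $T(s)\le\omega\phi$.

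Take $l=l_s$, so that $\psi=T(s)$ and $q(t)=t-s$. For $0<\delta<\min\{1,s\}$ choose
\[
\theta=\frac\psi{\omega\phi}\in(0,1],\qquad c=\theta p(s)>0,\qquad t_*=s-\delta .
\]
Then $f(t)=\theta(s-t)$ and $g(t)=c+(1-\theta)(s-t)$, so Assumption \ref{ass} holds. Moreover $\Psi_0=s+c=H(s)/\omega$. By Proposition \ref{prop-main}, the final state satisfies
\begin{equation}\label{eq-trY}
|\Ip|+c\tr Y\le s+c+\delta .
\end{equation}
In particular $\tr Y\le K_0:=(s+c+1)/c$, and $K_0$ does not depend on $\delta$.

At time $t_*$ we have $q=-\delta$. Hence $M=\psi Y(I-\delta Y)^{-1}$, and admissibility gives $M\succ\phi I/(p(s)+\delta)$. If $|\Ip|<r$ and $\delta K_0<1$, it follows that
\[
\K_F(A,\Ip)\le\frac{\tr M}{\lambda_{\min}(M)}\le\frac{\psi\,(p(s)+\delta)}{\phi\,(1-\delta K_0)}\tr Y=(1+O(\delta))\,\omega c\tr Y .
\]
If $|\Ip|=r$, then $\K_F=0$ and the resulting bound is trivial. Combining it with \eqref{eq-trY} and letting $\delta\to0$ proves \eqref{eq-H}.
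\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-RI}]
Apply Theorem \ref{thm-2}(i) and \eqref{eq-square} to $A=(B+\epsilon I)^{-1/2}$ with $\epsilon>0$. After rescaling the weights we obtain $\J_\epsilon$ and a diagonal $W_\epsilon$ with
\[
W_\epsilon\preceq B[\J_\epsilon]+\epsilon I\preceq\frac{U(k+1)+\epsilon}{L(k+1)+\epsilon}\,W_\epsilon .
\]
The diagonal of $B$ is positive, so the diagonal entries of $W_\epsilon$ stay in a compact subset of $(0,\infty)$ as $\epsilon\to0$. Pass to a subsequence along which $\J_\epsilon$ is constant and $W_\epsilon$ converges.

For the second claim let $B$ be the Gram matrix of the vectors, which is a projector of rank $d$. Let $t=r-j+1$, so that $t>\max\{d,r-d\}$. Lemma \ref{lem-explicit}(ii), applied to the eigenvalues of $B$ and of $I-B$, gives
\begin{align*}
r^2U(t)&\le\big(\sqrt{dt}+\sqrt{(r-d)(r-t)}\big)^2,\\
r^2L(t)&\ge r^2-\big(\sqrt{(r-d)t}+\sqrt{d(r-t)}\big)^2=\big(\sqrt{dt}-\sqrt{(r-d)(r-t)}\big)^2>0 .
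\end{align*}
The rescaled vectors have Gram matrix $W^{-1/2}B[\J]W^{-1/2}$, and the bound follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm-sharp}}
Let $n=rd$ and let $\Lambda$ be the diagonal matrix in which each $\beta_j$ is repeated $d$ times. Put $B=O\Lambda O^\top$, with $O$ Haar distributed on $SO(n)$, and $A=B^{-1/2}\in\mathcal A_d$. Changing the sign of a column of $O$ does not change $B$, so the law of $B$ is invariant under conjugation by every orthogonal matrix. We use two known facts.

\begin{enumerate}[(F1)]
\item If $j/d\to r-t$ with $0\le t<r$, then the expected spectral distribution of the leading $j\times j$ block of $B$ converges weakly to a probability measure $\nu_t$ on $[\beta_1,\beta_r]$. The $i$-th free cumulant of $\nu_t$ is $(1-t/r)^{i-1}$ times that of $\nu_0=\frac1r\sum_j\delta_{\beta_j}$. This is asymptotic freeness \cite{CS} together with the compression formula \cite[Lecture 14]{NS}.
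\item If $F$ is a real function on $SO(n)$ that is $\lambda$-Lipschitz in the Frobenius norm, then $\mathbf P(|F-\mathbb EF|\ge y)\le2\exp(-c_0ny^2/\lambda^2)$ for all $y>0$ and $n\ge3$, with an absolute constant $c_0>0$ \cite[Theorem 5.17]{Meckes}.
\end{enumerate}

\begin{lemma}\label{lem-nu}
For $0\le t<r$,
\[
\max\operatorname{supp}\nu_t\ge U(t),\qquad \min\operatorname{supp}\nu_t\le L(t),\qquad (r-t)\int y^{-1}\,d\nu_t(y)=T(t).
\]
\end{lemma}

\begin{proof}
Let $G_t(z)=(r-t)\int(z-y)^{-1}d\nu_t(y)$ and $e(z)=z-t/G_0(z)$. By (F1), the $R$-transforms satisfy $\mathcal R_{\nu_t}(w)=\mathcal R_{\nu_0}((1-t/r)w)$. The inverse of the Cauchy transform near infinity is $\mathcal R(w)+1/w$. Taking $w=G_0(z)/(r-t)$ therefore gives
\begin{equation}\label{eq-sub}
G_t(e(z))=G_0(z)
\end{equation}
for real $z$ with $|z|$ large.

Suppose that $\max\operatorname{supp}\nu_t<U(t)$. Then $G_t$ is analytic and bounded on $[U(t),\infty)$, and $e$ maps $(\beta_r,\infty)$ into this interval. By analytic continuation, \eqref{eq-sub} holds on all of $(\beta_r,\infty)$. This is impossible, because $G_0$ has a pole at $\beta_r$. The same argument on $(-\infty,\beta_1)$ proves the second claim.

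For $z\le l_t$ we have $e(z)=(t+z\psi(z))/\psi(z)\le0$, with equality at $z=l_t$. Hence \eqref{eq-sub} extends to $(-\infty,l_t]$. At $z=l_t$ it is the third claim.
\end{proof}

\begin{lemma}\label{lem-diag}
Almost surely the following holds. For every $t\in[0,r)$, every sequence of index sets $\J$ with $|\J|/d\to r-t$, and every continuous function $\chi$ on $[\beta_1,\beta_r]$,
\[
\sum_{i\in\J}\Big|\chi(B[\J])_{ii}-\int\chi\,d\nu_t\Big|=o(n).
\]
\end{lemma}

\begin{proof}
By the Weierstrass theorem it suffices to treat the monomials $\chi(y)=y^j$ with $j\ge1$. For $\J'\subseteq\J$, the function $F=\sum_{i\in\J'}\chi(B[\J])_{ii}$ of $O$ is Lipschitz with constant $2j\beta_r^j\sqrt n$. By permutation invariance,
\[
\mathbb EF=|\J'|\cdot|\J|^{-1}\,\mathbb E\tr\chi(B[\J]),
\]
and the last expectation depends only on $|\J|$. By (F2), the event $|F-\mathbb EF|\ge n^{3/4}$ has probability at most $2\exp(-c_1n^{3/2})$, where $c_1>0$ does not depend on $n$. There are at most $3^n$ pairs $(\J',\J)$. By the Borel--Cantelli lemma, almost surely none of these events occurs for large $d$. Now apply (F1), taking for $\J'$ first the set where the difference in the statement is positive and then its complement in $\J$.
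\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-sharp}]
The upper bounds hold for every $d$. They follow from Theorems \ref{thm-2} and \ref{thm-F}, since $\lfloor td\rfloor+1\ge td$ and $U/L$ is nonincreasing.

For the lower bounds, fix a realization for which Lemma \ref{lem-diag} holds. Consider any sets $\Ip$ with $|\Ip|/d\to t\in[0,r)$, possibly along a subsequence, and any weights $D$. Let $\J$ and $W$ be as in \eqref{eq-square}, and write $\kappa=\kappa_2(DAP)$.

Let $\epsilon>0$. By Lemma \ref{lem-nu} there are continuous functions $\chi_\pm\ge0$ with $\int\chi_\pm\,d\nu_t=1$ such that $\chi_+$ vanishes below $U(t)-\epsilon$ and $\chi_-$ vanishes above $L(t)+\epsilon$. Put $F_\pm=\chi_\pm(B[\J])\succeq0$. By Lemma \ref{lem-diag}, $\tr F_\pm=|\J|+o(n)$. By the same lemma and Lemma \ref{lem-nu}, there is a set $\J'\subseteq\J$ with $|\J\setminus\J'|=o(n)$ such that, uniformly for $i\in\J'$,
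\[
(F_\pm)_{ii}=1+o(1),\qquad (B[\J]^{-1})_{ii}=\frac{T(t)}{r-t}+o(1).
\]
The matrices $B$ and $F_\pm$ are bounded in norm, so
\[
\big|\tr(B[\J]F_\pm)-\tr(B[\J']F_\pm[\J'])\big|\le2\,|\J\setminus\J'|\,\|B\|_2\|F_\pm\|_2=o(n).
\]
Restrict the inequalities in \eqref{eq-square} to $\J'$ and take their trace inner products with $F_\pm[\J']$. Since $W$ is diagonal, we obtain
\begin{align*}
(1+o(1))\tr W[\J']&\ge\tr(B[\J']F_+[\J'])\ge(U(t)-\epsilon)|\J|-o(n),\\
(1-o(1))\,\kappa^{-2}\tr W[\J']&\le\tr(B[\J']F_-[\J'])\le(L(t)+\epsilon)|\J|+o(n).
\end{align*}
The last identity in \eqref{eq-square} also gives
\[
\kappa_F(DAP)^2\ge\Big(\frac{T(t)}{r-t}-o(1)\Big)\tr W[\J'] .
\]
As $\epsilon$ is arbitrary and $|\J|/d\to r-t$, we conclude that
\begin{equation}\label{eq-lower}
\liminf\kappa_2(DAP)^2\ge\frac{U(t)}{L(t)},\qquad \liminf\frac{\kappa_F(DAP)^2}d\ge T(t)U(t).
\end{equation}

The first inequality, applied to optimal sets and weights, proves the first limit. For the second limit, take optimal sets and weights and any subsequence along which $|\Ip|/d$ converges to some $s\in[0,r]$. If $s<r$, then \eqref{eq-lower} shows that the objective divided by $d$ has limit inferior at least $\omega s+T(s)U(s)$. If $s=r$, the same holds because $T(r)=0$. This completes the proof.
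\end{proof}

\end{document}
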